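\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qedp}{\hfill$\blacksquare$}

\title{A Short Proof of the Bit-Rate Bound for Stabilization
under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stabilizable linear process whose state is sent
periodically over a digital channel with acknowledgments, under
Denial-of-Service (DoS) attacks of limited frequency and duration.
Feng, Cetinkaya, Ishii, Tesi and De Persis showed that, given a bound
on the initial state, a predictor-based controller achieves
exponential convergence once the bit rates exceed explicit
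thresholds. We give a simpler proof, for the same controller, attacks
and thresholds. The quantization range has a closed form at every
time, and the thresholds say exactly that one constant matrix is
Hurwitz. No bound on the time between successful transmissions, no
estimate of products of transition matrices and no separate
inter-sample analysis is needed. The argument also gives the decay
rate and covers the time-varying bit-rate protocol of the same
authors.
\end{abstract}

\section{Introduction}
Cyber-physical systems close their feedback loops over communication
networks. A packet on such a network holds finitely many bits, and an
adversary may keep it from arriving by launching a Denial-of-Service
(DoS) attack. While packets are blocked, the uncertainty about an
unstable process grows, and the packets that do arrive have to make up
for it. This leads to the question of how many bits suffice against a
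given level of attack.

Without attacks the answer is classical. In \cite{HOV,TM}, the minimum
data rate for stabilizing a linear process is expressed through its
unstable eigenvalues. The quantizers there have an adjustable range, as
in \cite{BL}. Channels whose rate varies at random are treated in
\cite{MFDN}.

An attacker need not obey a probability law, and in \cite{DT} attacks
are constrained through their average frequency and duration instead.
In \cite{FT}, predictors are used to enlarge the class of tolerable
attacks when measurements are not quantized. Quantization and DoS are
combined in \cite{WCI} for output feedback and in \cite{KCI} for
nonlinear processes. Both papers work with a scalar quantization range,
and their conditions involve matrix norms or Lipschitz constants. In
\cite{F18}, Feng, Cetinkaya, Ishii, Tesi and De Persis assign bits to
each Jordan block and obtain thresholds that involve the process only
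through its eigenvalues. They develop this work in the journal papers
\cite{F21,F22}.

This paper gives a short proof of the main result of \cite{F18},
Theorem~2 there, under the same hypotheses. The original proof follows
the system from one successful transmission to the next and afterwards
fills in the gaps. We use the fact that the quantization range at time
$t$ depends on how many packets have arrived, but not on when they
arrived. Counting packets at an arbitrary $t$ then bounds the
prediction error by the solution of a time-invariant linear system.
Statement numbers and comparisons refer to the preprint \cite{F18},
whose proof is the only one known to us; we have not consulted the full
texts of \cite{F21,F22}.

Section II sets up the model, counts the packets and compares the two
proofs. Section III describes the controller and completes the proof.
Section IV applies the argument to time-varying bit rates, Section V
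revisits an example, and Section VI concludes.

\textbf{Notation}. The nonnegative integers are denoted by
$\mathbb Z_0$. Inequalities between vectors or matrices are entrywise,
and so is the absolute value $|v|$ of a vector. For a subset of
$\mathbb R$, $|\cdot|$ is its Lebesgue measure. We write $\|\cdot\|$
for the Euclidean norm and the induced matrix norm, and $\otimes$ for
the Kronecker product. Signals are right-continuous, $v(t^-)$ is the
left limit, and $v(0^-)$ is the initial value. A matrix is Hurwitz if
its eigenvalues have negative real parts.

\section{Framework}

\subsection{System description}
The process is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^{n_x},\quad t\ge0,
\end{equation}
and $K$ is a gain for which $A+BK$ is Hurwitz. An encoder measures $x$
and tries to send a packet at each time $t_k=k\Delta$, where
$k\in\mathbb Z_0$ and $\Delta>0$. The decoder sits at the actuator. A
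packet that gets through is received and acknowledged instantly. The
successful attempts are $z_0<z_1<\cdots$, and $N(t)$ is the number of
them in $[0,t]$, with $N(0^-)=0$.

\subsection{System transformation}
The controller of \cite{F18} is written in rotating coordinates, a
device also found in \cite{TM,MB}. Let
$SAS^{-1}=\diag(A_1,\dots,A_p)$ be the real Jordan form of $A$, where
$A_r$ has eigenvalues $c_r\pm d_ri$. Then $A_r=\bar A_r+\Omega_r$, with
$\bar A_r=c_rI+Z_r$ and $\Omega_r=0$ if $d_r=0$, and
\[
\bar A_r=(c_rI+Z_r)\otimes I_2,\qquad
\Omega_r=I\otimes\begin{bmatrix}0&-d_r\\ d_r&0\end{bmatrix}
\]
otherwise. Here $Z_r$ has ones on the superdiagonal and zeros
elsewhere. Put $\bar A=\diag(\bar A_r)$ and $\Omega=\diag(\Omega_r)$.

The matrix $\Omega$ is skew-symmetric and commutes with $\bar A$. Hence
$E(t):=\ee^{-\Omega t}$ is orthogonal, and $\bar x(t):=E(t)Sx(t)$ obeys
\begin{equation}\label{xbar}
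\dot{\bar x}=\bar A\bar x+E(t)SBu .
\end{equation}
The matrix $\bar A$ is upper triangular with diagonal entries $c_r$.
Since $\bar A_r-c_rI\ge0$, the exponential series gives
\begin{equation}\label{pos}
\ee^{\bar A_rt}=\ee^{c_rt}\ee^{(\bar A_r-c_rI)t}\ge\ee^{c_rt}I\ge0,
\qquad t\ge0 .
\end{equation}

\subsection{Time-constrained DoS}
The $n$-th attack starts at $h_n\ge0$, lasts $\tau_n\ge0$, and occupies
$H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$. An attempt fails exactly when it
lies in some $H_n$. Let $n(\tau,t)$ count the attacks that start in
$[\tau,t]$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_nH_n$. The
following constraints originate in \cite{DT}.

\begin{assumption}[DoS frequency]\label{freq}
For some $\eta\ge0$ and $\tau_D>0$, we have
$n(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0\le\tau\le t$.
\end{assumption}

\begin{assumption}[DoS duration]\label{dur}
For some $\kappa\ge0$ and $T>1$, we have
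$|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $0\le\tau\le t$.
\end{assumption}

These parameters enter the analysis through
\[
\nu:=\frac1\Delta\Big(1-\frac1T-\frac\Delta{\tau_D}\Big),\qquad
\beta:=\eta+\frac\kappa\Delta .
\]

\begin{lemma}\label{count}
Under Assumptions \ref{freq} and \ref{dur}, $N(t)\ge\nu t-\beta$ for
all $t\ge0$.
\end{lemma}

\emph{Proof.} Take $s\in[0,t]$ and let $t_k\le s<t_k+\Delta$. Either
the attempt $t_k$ succeeds, or it lies in some $H_n$, in which case
$h_n\le s<h_n+\tau_n+\Delta$. So $[0,t]$ is covered by the intervals
$[z_m,z_m+\Delta)$ with $z_m\le t$, the set $\Xi(0,t)$, and the
intervals $[h_n+\tau_n,h_n+\tau_n+\Delta)$ with $h_n\le t$. Taking
measures,
\begin{align*}
t&\le\Delta N(t)+|\Xi(0,t)|+\Delta\,n(0,t)\\
 &\le\Delta N(t)+\kappa+t/T+\Delta(\eta+t/\tau_D),
\end{align*}
which is the claim. \qedp

Prolonging each attack by one sampling period is an idea from
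\cite{DT,FT}. The same constants appear in \cite[Lemma~3]{F18} for
intervals between two successful transmissions, and a corresponding
bound on the number of failures in $[0,t]$ is stated in \cite{KCI}.

\subsection{Literature review}
In \cite{F18}, each coordinate of the $r$-th block is encoded with
$R_r\in\mathbb Z_0$ bits. The main theorem there asserts exponential
convergence if $\frac1T+\frac\Delta{\tau_D}<1$ and
\begin{equation}\label{rate}
R_r>\frac{c_r\Delta\log_2\ee}{1-\frac1T-\frac\Delta{\tau_D}}
\quad\text{for every $r$ with }c_r\ge0 .
\end{equation}
After the change of coordinates, its proof has six steps.
\begin{enumerate}
\item The gaps $z_{m+1}-z_m$ are bounded uniformly (Lemma~2, whose
proof is in \cite{FT}).
\item The successes between $z_0$ and $z_m$ are counted (Lemma~3).
\item The quantization range $J$ is shown to dominate the prediction
error $e$ (Section III-C).
\item The transition matrices from $z_0$ to $z_m$ are multiplied and
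their entries are estimated, giving $J(z_m)\to0$ (Lemma~4).
\item Step 1 is used to pass from $J(z_m)$ to $J(t)$ (Lemma~5).
\item Variation of constants transfers the decay to $x$.
\end{enumerate}

\subsection{Paper contribution}
We remove Steps 1, 4 and 5. Lemma~\ref{count} is Step 2 at an arbitrary
time. Lemma~\ref{range} below keeps the positivity argument of Step 3
and adds a formula for $J(t)$, whose restriction to the times $z_m$ is
contained in Step 4. Substituting the first lemma into the second
bounds $J(t)$ by a single matrix exponential, and (\ref{rate}) is the
condition for it to decay. The contribution lies in this route; the
controller and the thresholds are those of \cite{F18}.

Apart from the real Jordan form and variation of constants, we use one
textbook fact, which Step 6 needs in any case. If all eigenvalues of a
matrix $\Gamma$ have real part less than $-\sigma$, then for some $M$
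\begin{equation}\label{hur}
\|\ee^{\Gamma t}\|\le M\ee^{-\sigma t},\qquad t\ge0 .
\end{equation}

\section{Time-invariant bit rate}

\subsection{Uniform quantizer}
For $b\in\mathbb Z_0$, divide $[-1,1]$ into $2^b$ cells of equal
length, each containing its left endpoint and the last one also
containing $1$. The quantizer $q_b$ maps a point to the midpoint of its
cell. Thus $q_0=0$, and
\begin{equation}\label{quant}
|\chi-q_b(\chi)|\le2^{-b}\qquad\text{for }|\chi|\le1 .
\end{equation}
An argument outside $[-1,1]$ is called an overflow. Coordinate $l$ uses
$\cR_l=R_r$ bits if it belongs to block $r$. We collect these numbers
in the matrix
\[
\cR:=\diag(\cR_1,\dots,\cR_{n_x})=\diag(R_1I,\dots,R_pI)
\]
and write $2^{a\cR}:=\diag(2^{a\cR_l})$ for $a\in\mathbb R$. Being
scalar on each block, $\cR$ commutes with $\bar A$.

\subsection{Control architecture}
The encoder and the decoder each hold a prediction $\hat x$ of $\bar x$
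and a range vector $J=(j_1,\dots,j_{n_x})$. Acknowledgments keep the
two copies equal. The prediction error is $e:=\hat x-\bar x$, and the
input is
\begin{equation}\label{input}
u=KS^{-1}E(t)^{-1}\hat x .
\end{equation}
Away from successful transmissions,
\begin{equation}\label{flow}
\dot{\hat x}=\bar A\hat x+E(t)SBu,\qquad \dot J=\bar AJ .
\end{equation}
At $t=z_m$, every coordinate is updated by
\begin{equation}\label{jump}
\begin{aligned}
\hat x_l(t)&=\hat x_l(t^-)-j_l(t^-)\,
 q_{\cR_l}\big(e_l(t^-)/j_l(t^-)\big),\\
j_l(t)&=2^{-\cR_l}j_l(t^-).
\end{aligned}
\end{equation}
The initial values are
\begin{equation}\label{init}
\hat x(0^-)=0,\qquad J(0^-)=J_0>|\bar x(0)| .
\end{equation}
This is the controller (29)--(33) of \cite{F18}.

\subsection{Overflow-free quantizer}
The next lemma holds for every pattern of packet losses.

\begin{lemma}\label{range}
Under (\ref{input})--(\ref{init}) no overflow occurs, and for all
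$t\ge0$
\begin{equation}\label{key}
|e(t)|\le J(t)=2^{-N(t)\cR}\,\ee^{\bar At}J_0 .
\end{equation}
\end{lemma}

\emph{Proof.} Since $\cR$ commutes with $\bar A$, the last expression
has the derivative, the jumps and the initial value that define $J$.
This proves the equality, and $J>0$ by (\ref{pos}).

The inequality says that $J+e\ge0$ and $J-e\ge0$. It holds at $0^-$ by
(\ref{init}). In the absence of jumps, both vectors solve
$\dot v=\bar Av$ by (\ref{xbar}) and (\ref{flow}), so (\ref{pos}) keeps
them nonnegative. If it holds just before $t=z_m$, then
$\chi:=e_l(t^-)/j_l(t^-)$ lies in $[-1,1]$. As $\bar x$ is continuous,
(\ref{jump}) and (\ref{quant}) give
\[
|e_l(t)|=j_l(t^-)\,|\chi-q_{\cR_l}(\chi)|
\le2^{-\cR_l}j_l(t^-)=j_l(t).
\]
So the jumps preserve it as well. \qedp

\subsection{Main result}
The following is Theorem~2 of \cite{F18}, with the decay rate made
explicit. Define
\[
F:=\bar A-(\nu\ln2)\,\cR ,
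\]
and let $-\mu^*$ be the largest real part among the eigenvalues of $F$
and of $A+BK$.

\begin{theorem}\label{main}
Let the process (\ref{plant}), with $A+BK$ Hurwitz, be controlled by
(\ref{input})--(\ref{init}). Let the attacks satisfy Assumptions
\ref{freq} and \ref{dur} with $\frac1T+\frac\Delta{\tau_D}<1$, and let
the bit rates satisfy (\ref{rate}). Then $\mu^*>0$, and for every
$\mu\in(0,\mu^*)$ there is a constant $C$ such that
\begin{equation}\label{decay}
\|x(t)\|+\|\hat x(t)\|+\|J(t)\|\le C\ee^{-\mu t}\|J_0\|,\quad t\ge0 .
\end{equation}
The constant does not depend on $x(0)$ or $J_0$, and it depends on the
attacks only through $\eta,\kappa,\tau_D$ and $T$.
\end{theorem}

\emph{Proof.} The matrix $F$ is triangular with diagonal entries
$c_r-\nu R_r\ln2$. As $\nu>0$, condition (\ref{rate}) says exactly that
all of them are negative. Hence $\mu^*>0$. Since
$\ee^{\bar At}J_0\ge0$, Lemmas \ref{count} and \ref{range} give
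\begin{equation}\label{env}
|e(t)|\le J(t)\le2^{(\beta-\nu t)\cR}\ee^{\bar At}J_0
=2^{\beta\cR}\ee^{Ft}J_0 .
\end{equation}
Substituting $\hat x=E(t)Sx+e$ in (\ref{input}) turns (\ref{plant})
into
\[
\dot x=(A+BK)x+BKS^{-1}E(t)^{-1}e .
\]
Choose $\sigma\in(\mu,\mu^*)$, and $M$ such that (\ref{hur}) holds for
both $F$ and $A+BK$. Since $E(t)$ is orthogonal, variation of constants
and (\ref{env}) yield
\[
\|x(t)\|\le M\ee^{-\sigma t}\big(\|x(0)\|+M't\,\|J_0\|\big),
\]
where $M'=M\|BKS^{-1}\|\,\|2^{\beta\cR}\|$. Now
$\|x(0)\|\le\|S^{-1}\|\,\|J_0\|$ by (\ref{init}), and
$t\ee^{-(\sigma-\mu)t}$ is bounded. This gives the bound on $x$. The
bounds on $J$ and on $\hat x=E(t)Sx+e$ then follow from (\ref{env}).
\qedp

\begin{remark}
The proof uses Assumptions \ref{freq} and \ref{dur} only for $\tau=0$,
so the theorem holds for this larger class of attacks, which is the
kind considered in \cite{WCI,KCI}. For suitable $\eta$ and $\kappa$,
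the class contains the attacks $h_n=n^3$, $\tau_n=n$. These produce
unbounded gaps, so Step~1 of Section II-D fails for them. We have also
not used the convention of \cite{F18} that the $c_r$ are distinct.
\end{remark}

\begin{remark}
The last step in \cite{F18} takes the logarithmic norm of $A+BK$ to be
negative. In the Euclidean norm this can fail for a Hurwitz matrix: it
equals $1$ for
$\big[\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\big]$. The
constant $M$ in (\ref{hur}) takes care of this point.
\end{remark}

\section{Time-varying bit rate}
The proof of the main theorem is complete. We now show that the second
stability theorem of \cite{F18}, Theorem~3 there, also reduces to
counting bits.

\subsection{The protocol}
Fix $R_r$ satisfying (\ref{rate}) and $w_r>c_r$. Each block $r$ divides
time into cycles $(s_{g-1},s_g]$, $g\ge1$; we suppress their dependence
on $r$. Here $s_0=z_0$, and $s_g$ is the first successful attempt
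$z>s_{g-1}$ with
\begin{equation}\label{test}
\big(N(z)-N(s_{g-1})\big)R_r\ln2>c_r(z-s_{g-1}).
\end{equation}
For $g\ge1$, the packet received at $s_g$ uses
\[
\min\big\{\lceil w_r(s_g-s_{g-1})\log_2\ee\rceil,\;R_r\big\}
\]
bits for each coordinate of the block. Every other packet received
after $z_0$ uses $R_r$ bits, and the number used at $z_0$ is
immaterial. These numbers replace $\cR_l$ in (\ref{jump}). They must be
nonnegative for the quantizer to be defined, which is automatic when
$w_r\ge0$.

\subsection{Stability analysis}

\begin{theorem}\label{tv}
Keep the hypotheses of Theorem \ref{main}, but use the above protocol,
with $w_r>c_r$ and nonnegative numbers of bits. Then (\ref{decay})
holds for some $C,\mu>0$.
\end{theorem}

\emph{Proof.} Let $b_r(t)$ be the number of bits received in $[0,t]$
for each coordinate of block $r$. The jumps of $J$ are still scalar on
each block, so Lemma~\ref{range} and its proof hold with $b_r(t)$ in
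place of $N(t)R_r$. It suffices to find $\gamma_r>c_r$ and $\beta_r$
with
\begin{equation}\label{bits}
b_r(t)\ln2\ge\gamma_rt-\beta_r,\qquad t\ge0 .
\end{equation}
Indeed, the proof of Theorem \ref{main} then applies with $F$ replaced
by $\bar A-\diag(\gamma_rI)$ and $2^{\beta\cR}$ by
$\diag(\ee^{\beta_r}I)$. If $c_r<0$, take $\gamma_r=\beta_r=0$.

Let $c_r\ge0$. Lemma~\ref{count} gives $z_0\le\beta/\nu$. No attack is
in progress at the successful attempt $s=s_{g-1}$, so the lemma also
applies with the time origin moved to $s$. It gives
$N(s+L)-N(s)\ge\nu L-\beta-1$ for $L\ge0$. By (\ref{rate}), we can fix
$L>0$ with $(\nu L-\beta-1)R_r\ln2>c_rL$. Then $(s,s+L]$ contains a
success, and the last one satisfies (\ref{test}). So every cycle has
length at most $L$.

A cycle of length $\delta$ with $m$ successes delivers at least
$\min\{w_r\delta\log_2\ee,\,mR_r\}$ bits, and $mR_r\ln2/\delta>c_r$ by
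(\ref{test}). As $m$ and $\delta/\Delta$ are integers in
$[1,L/\Delta]$, only finitely many pairs $(m,\delta)$ can occur. The
minimum $\gamma_r$ of $w_r$ and the corresponding numbers
$mR_r\ln2/\delta$ therefore exceeds $c_r$. Summing over the cycles
completed by time $t$ gives $b_r(t)\ln2\ge\gamma_r(t-z_0-L)$, which
proves (\ref{bits}). \qedp

\section{Numerical example}
The example in \cite{F18} has $B=I$, $\Delta=0.1$,
$\frac1T+\frac\Delta{\tau_D}\approx0.8793$ and
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
K=\begin{bmatrix}-2.1961&-0.7545\\-0.7545&-2.7146\end{bmatrix}.
\]
Thus $\nu\approx1.207$, and $A+BK$ has eigenvalues close to
$-1.46\pm0.34i$. For $R_1=2$, the only eigenvalue of $F$ is
$1-2\nu\ln2\approx-0.673$, so Theorem \ref{main} guarantees the decay
rate $\mu=0.67$.

For $R_1=1$, condition (\ref{rate}) fails, yet \cite{F18} reports
convergence under the simulated attack. This agrees with (\ref{key}),
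in which only the actual count $N(t)$ appears. About two packets per
second arrive in that simulation, and $2\ln2\approx1.39$ exceeds
$c_1=1$.

\section{Conclusions}
The bit-rate theorem of \cite{F18} follows from a covering of the time
axis, a closed form for the quantization range, and variation of
constants. Under the frequency and duration constraints, the received
packets damp the range of block $r$ at an average rate of at least
$\nu R_r\ln2$, and the bit-rate condition asks that this rate exceed
$c_r$.

The closed form relies on the absence of disturbances. With a
persistent disturbance the arrival times of the packets matter as well
as their number, and that case is not covered here.

\end{document}
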